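# POSTERIOR CLUSTERING FOR DIRICHLET PROCESS MIXTURES OF GAUSSIANS WITH ROUNDED DATA: A SHARP PHASE TRANSITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Measurements are recorded on a grid, so a large sample is a union of blocks of constant data. We determine when the conjugate location-scale Dirichlet process mixture of Gaussians, with fixed hyperparameters, starts to report these blocks as its clusters. Let $n$ draws from a uniformly continuous density with finite variance be rounded to multiples of $h$, with $nh^3\to\lambda\in(0,\infty)$. We find the exact constant $\lambda_c$ such that the posterior is $L^1$-consistent for $\lambda<\lambda_c$ and inconsistent for $\lambda>\lambda_c$. In the second case nearly every block in an explicit region receives its own cluster, and we obtain the limiting shape of the density. For bounded, compactly supported densities on $\mathbb R^d$ we determine the exponents of $d$ successive transitions, at $n=h^{-3},h^{-5},\dots,h^{-(2d+1)}$. At each of them the typical cluster loses one dimension.

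**KEYWORDS:** Bayesian nonparametrics; clustering; rounded data; posterior consistency; phase transition.

## 1 Introduction

A standard tool for density estimation and clustering is the Dirichlet process mixture (Ferguson, 1973; Lo, 1984) in the form of Escobar & West (1995),

$$Y_i\mid\theta_i\sim N(\mu_i,\sigma_i^2),\qquad \theta_i=(\mu_i,\sigma_i^2)\mid P\overset{\text{i.i.d.}}{\sim}P,\qquad P\sim DP(P_0,\alpha),\tag{1}$$

where $P_0$ is normal-inverse-gamma. Observations sharing a value of $\theta_i$ form a cluster.

For exact draws from a density, consistency of location-scale mixtures is studied in Tokdar (2006) and Canale & De Blasi (2017). Results on clustering mostly concern kernels of known scale. They include inconsistency for the number of clusters (Miller & Harrison, 2014), its repair in some cases by a prior on $\alpha$ (Ascolani *et al.*, 2023), its logarithmic growth for large $\alpha$ (Ascolani, 2026), and the limit of the maximum a posteriori partition for bounded data (Rajkowski, 2019). Our starting point is Ascolani & Ghidini (2023), who prove that this partition is eventually a single cluster when all observations are equal.

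Constant data are present in every large sample, because rounding creates ties. With unknown variances, a component can gain likelihood by shrinking onto one block of ties. The underlying degeneracy goes back to Kiefer & Wolfowitz (1956), and Fernández & Steel (1999) show that ties can make a posterior improper. The effect of a fixed precision has been examined for Bayesian histograms (Knuth *et al.*, 2006) and Pólya trees (Beraha & Møller, 2025). In model (1) the inverse gamma prior penalizes narrow components. We know of no result saying up to which sample size this protection works, or what the posterior does afterwards.

We answer both questions. Suppose that draws from a uniformly continuous density $p$ with finite variance are rounded to a grid of width $h$, and that $nh^3\to\lambda\in(0,\infty)$. Theorem 1 shows that the clustering collapses onto the ties where

$$\lambda\,p(x)>c^*B(x),\qquad c^*\approx 34.13,$$

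and that the density is recovered where the opposite strict inequality holds. Here $B$ is a quadratic function determined by $P_0$, and $c^*$ is defined through a theta function. The main difficulty is to show that no arrangement of Gaussian components beats the better of two candidates: a smooth density, and a comb with one tooth per grid point. Theorem 2 treats multivariate data, where the collapse occurs one dimension at a time.

## 2 Dirichlet process mixtures with location-scale Gaussian kernel

Under $P_0$ let $\sigma^{-2}\sim\text{Gamma}(a_0,b_0)$, with rate $b_0$, and $\mu\mid\sigma\sim N(\mu_0,\sigma^2/\kappa_0)$. All hyperparameters, including $\alpha$, are fixed. The density of $(\mu,t)$, with $t=\sigma^{-2}$, is proportional to

$$t^{a_0-1/2}e^{-tB(\mu)},\qquad B(\mu)=b_0+\frac{\kappa_0}{2}(\mu-\mu_0)^2,\tag{2}$$

and $B(\mu)/\sigma^2\sim\text{Gamma}(a_0+1/2,1)$.

We write $\Pi$ for the prior, $P=\sum_l W_l\delta_{(\mu_l,\sigma_l^2)}$ for the stick-breaking representation, and $f_P$ for the mixture density. The density of $(W_1,\dots,W_J)$ is at least $\alpha^J(1-\sum_{l\le J}W_l)^{\alpha}$. Integrating over a cube of side $\varepsilon/(2J)$ shows that, if $t_l\ge0$ and $\sum_{l\le J}t_l\le1-\varepsilon$, then

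$$\Pi(W_l\ge t_l\text{ for all }l\le J)\ge\Big(\frac{\alpha\varepsilon}{2J}\Big)^J\Big(\frac\varepsilon2\Big)^\alpha.\tag{3}$$

In grid units a component has the form $\varphi_v(t-m)$, where $\varphi_v(t)=\sqrt{v/\pi}\,e^{-vt^2}$ and $v=h^2/(2\sigma^2)$. Poisson summation gives

$$\sum_{j\in\mathbb Z}\varphi_v(j-m)=\sum_{k\in\mathbb Z}e^{-\pi^2k^2/v}\cos(2\pi km)\le\vartheta(v):=\sqrt{v/\pi}\,Z(v),\tag{4}$$

where $Z(v)=\sum_ke^{-vk^2}$. Put $\vartheta(0)=1$, $M(v)=\sum_kk^2e^{-vk^2}/Z(v)$ and

$$\Phi(\beta)=\max_{v\ge0}\{\log\vartheta(v)-\beta v\},\qquad \beta_c=\max_{v>0}\frac{\log\vartheta(v)}{v},\qquad c^*=\frac2{\beta_c}.$$

The function $\Phi$ is continuous, positive for $\beta<\beta_c$ and zero otherwise. Numerically $\beta_c\approx0.05860$, attained at $v\approx8.47$. The proofs use only the following facts.

**Lemma 1.** *For $0<\beta\le\beta_c$ the maximum defining $\Phi(\beta)$ is attained at a unique positive point $v_\beta$, which is continuous in $\beta$. Moreover*

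$$v_\beta\ge8.4,\qquad \beta+M(v_\beta)=\frac1{2v_\beta},\qquad v_\beta M(v_\beta)\le0.004,\qquad e^{-2\Phi(\beta)}\le2\pi e\beta.$$

*Proof.* We first show that $v(\log\vartheta)'>\log\vartheta$ on $(0,8.4]$. For $v\le6$ this follows from $v\vartheta'\ge\pi^2(\vartheta-1)/v$ and $v\vartheta(v)\le6\vartheta(6)<\pi^2$. On $[6,8.4]$ the difference is at least
$$\tfrac12\{1-v/(\pi e)\}-2.01(v+1)e^{-v},$$
which is concave and positive at both endpoints.

Hence every maximizer $v_c$ of $\log\vartheta(v)/v$ is at least $8.4$. If $\beta<\beta_c$ and $v<v_c$, then $\log\vartheta(v)-\beta v<(\beta_c-\beta)v_c\le\Phi(\beta)$. So all positive maximizers lie in $[8.4,\infty)$. There $(\log\vartheta)'=1/(2v)-M(v)$ and $(\log\vartheta)''\le-1/(2v^2)+2.01e^{-v}<0$. This gives uniqueness, continuity and the identity. Finally $vM(v)\le2.01ve^{-v}$, and the last bound follows by evaluating the objective at $v=1/(2\beta)$. □

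For $\beta_c<\beta\le\infty$ we set $v_\beta=v_{\beta_c}$, and we put $\Phi(\infty)=0$.

## 3 Data generating mechanism and main result

Let $X_1,X_2,\dots$ be i.i.d. with density $p$, and let $Y_i$ be the point of $h\mathbb Z$ nearest to $X_i$, where $h=h_n$ and $nh^3\to\lambda\in(0,\infty)$. Model (1) is fitted to $Y_{1:n}$. The block of ties of observation $i$ is $T_i=\{i'\le n:Y_{i'}=Y_i\}$. Define

$$\beta(x)=\frac{2B(x)}{\lambda p(x)},\qquad v(x)=v_{\beta(x)},\qquad \omega_h(x)=\sum_{j\in\mathbb Z}\varphi_{v(x)}(x/h-j),$$

$$R=\{x:\lambda p(x)>c^*B(x)\},\qquad S=\{x:\lambda p(x)<c^*B(x)\}.$$

Thus $R=\{\beta<\beta_c\}$, $S=\{\beta>\beta_c\}$, and $\omega_h$ is a comb with one tooth at each grid point.

**Theorem 1.** *Consider model (1) with baseline (2). Let $p$ be uniformly continuous with finite variance, and let $nh^3\to\lambda\in(0,\infty)$. Almost surely, for every $\varepsilon>0$, the following hold with posterior probability tending to one.*

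*(a) The density is a comb on $R$ and is close to the truth on $S$:*
$$\int_R|f_P-p\,\omega_h|+\int_S|f_P-p|<\varepsilon.$$

*(b) For all but $\varepsilon n$ of the indices $i$ with $X_i\in R$, there is a cluster $A$ such that*
$$\left|\frac{|A|}{|T_i|}-1\right|<\varepsilon,\qquad\left|\frac{|A\cap T_i|}{|T_i|}-\frac1{Z(v(X_i))}\right|<\varepsilon.$$

*(c) For all but $\varepsilon n$ of the indices $i$ with $X_i\in S$, we have $\sigma_i>h/\varepsilon$.*

*In particular, with $\lambda_c=c^*\inf_xB(x)/p(x)$, the posterior is $L^1$-consistent at $p$ if $\lambda<\lambda_c$. If $\lambda>\lambda_c$, then with posterior probability tending to one $\|f_P-p\|_1\ge0.3\int_Rp>0$ and there are at least $(|R|-\varepsilon)/h$ clusters, where $|R|$ is the length of $R$.*

The transition is discontinuous in $x$. Since $v(x)\ge8.4$, we have $1/Z(v(x))>0.9995$, so clusters and blocks of ties almost coincide up to the boundary of $R$. The threshold does not involve $\alpha$. For standard normal data with $\mu_0=0$ it corresponds to $n\approx85.6\,b_0/h^3$.

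The proof rests on a deterministic inequality. Fix $\beta\in(0,\infty)$, a finite interval $I\subset\mathbb Z$, a function $g:\mathbb Z\to[0,\infty)$ and countably many *atoms* $(w_l,m_l,v_l)$ with $w_l,v_l>0$. Put

$$F(j)=g(j)+\sum_lw_l\varphi_{v_l}(j-m_l).$$

The *site* $j_l$ of an atom is an integer nearest to $m_l$. With $\chi(t)=t-1-\log t$, define

$$u_l=m_l-j_l,\quad r_l=\frac{v_l}{v_\beta},\quad c_l=v_l\min(\beta,2w_l),\quad \Delta_l=\chi(w_l)+\tfrac12\chi(r_l)+v_lu_l^2.$$

The number $\Delta_l$ measures the distance from an ideal tooth. Let $O$ be the set of points of $I$ that are the site of an atom with $\Delta_l\le1/50$. For each $j\in O$ choose one such atom, call it the *owner* of $j$, and index it by $j$. All other atoms are *free*. Let $\rho$ be the number of maximal intervals of $O$, and set

$$D=\rho+\sum_{j\in O}\big[\Delta_j+\min\{1,(\beta-\beta_c)_+\}\big]+\sum_{l\text{ free}}c_l+\sum_{j\in I\setminus O}\big(1-e^{-\Phi(\beta)}F(j)\big)_+^2.$$

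**Lemma 2.** *If $\sum_l(w_l+c_l)<\infty$, then*

$$\sum_{j\in I}\{1+\log F(j)-\Phi(\beta)\}+10^{-4}D\le1+\sum_{j\in I}\{g(j)+|g(j)-g(j-1)|\}+\sum_l(w_l+c_l).$$

*Proof.* We distribute the left side among the atoms and charge the interfaces of $O$ separately, in the spirit of Peierls (1936). We may assume $\beta\le\beta_c$. Indeed $\beta_c<0.06$ by Lemma 1, and owners have $w_j>0.8$ and $v_j>1$. So raising $\beta$ above $\beta_c$ increases $c_j$ by at least $\min(1,\beta-\beta_c)$ for each owner, and does not decrease any other $c_l$.

*Step 1: splitting the logarithm.* Write $v_*=v_\beta$, $Z=Z(v_*)\le1.0005$, $M=M(v_*)$, $s=e^{-\Phi(\beta)}\le1$ and $y_l(j)=sw_l\varphi_{v_l}(j-m_l)$. Then

$$y_l(j_l+k)=y_*e_k\exp\{\xi_l+L_l(k)\},$$

where $y_*=e^{\beta v_*}/Z\in[1.64,1.65]$ and
$$e_k=e^{-v_*k^2},\qquad \xi_l=\log w_l+\tfrac12\log r_l-v_lu_l^2,\qquad L_l(k)=2v_lu_lk-(v_l-v_*)k^2.$$
The identity in Lemma 1 gives, for every atom,

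$$1+\log y_l(j_l)+\log Z-(v_l-v_*)M=w_l+\beta v_l-\Delta_l.\tag{5}$$

Suppose $\delta_l:=\sqrt{50\Delta_l}\le1$. Then $w_l$ and $r_l$ lie in $[0.74,1.32]$, where $\log^2t\le2.21\chi(t)$ and $(t-1)^2\le2.42\chi(t)$. Also $4v_l\le0.63v_*^2$. The Cauchy–Schwarz inequality yields $\xi_l^2\le3.34\Delta_l$ and $L_l(k)^2\le5.47v_*^2k^4\Delta_l$. Hence

$$|\xi_l|\le0.26\,\delta_l,\qquad|L_l(k)|\le v_*k^2\delta_l/3,\qquad y_l(j_l)>5/4.\tag{6}$$

Let $\psi(t)=t$ for $t\le1$ and $\psi(t)=1+\log t$ for $t\ge1$. This function is increasing and subadditive, and
$$\log(1+t)\le\psi(t)\le t,\qquad 1+\log t\le\psi(t)-\tfrac12(1-t)_+^2.$$

Call $i\in I\setminus O$ *marked* if $i-1\in O$. There are $\rho-1$ or $\rho$ marked points. Put $\tau=0.002$, and let $z_i=4/5$ on $O$, $z_i=e^\tau$ at marked points, and $z_i=1$ elsewhere. Define
$$E_i=z_ig(i)+\sum_{l\text{ free}}\psi(z_iy_l(i)).$$
For $i\in O$ put $H_i=\sum_{j\in O\setminus\{i\}}y_j(i)/y_i(i)$. By the last bound in (6) and the tangent bound for $\log(1+H_i)$ at $Z$,

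$$1+\log(sF(i))\le1+\log y_i(i)+\log Z+\frac{H_i-(Z-1)}Z+E_i.\tag{7}$$

For $i\in I\setminus O$,

$$1+\log(sF(i))\le-\log z_i-\tfrac12(1-z_isF(i))_+^2+e^\tau\sum_{j\in O}y_j(i)+E_i.\tag{8}$$

*Step 2: owners.* If $|L|\le L_0\delta$ with $0\le\delta\le1$, the exponential series gives $e^L\le1+L+\delta^2e^{L_0}$. Apply this to
$$y_j(i)/y_i(i)=e_k\exp\{\xi_j-\xi_i+L_j(k)\},\qquad k=i-j.$$
By (6) we may take $L_0=v_*k^2/3+0.52$, with $\delta$ a convex combination of $\delta_i$ and $\delta_j$. When the pairs $(i,j)$ and $(j,i)$ are added, the terms $\xi_j-\xi_i$ cancel and the two values of $\delta^2$ add up to at most $\delta_i^2+\delta_j^2$. Thus

$$\sum_{i\in O}H_i\le\sum_{j\in O}\ \sum_{k\ne0:\,j+k\in O}\big[e_k\{1+L_j(k)\}+2.2\,e_k^{2/3}\delta_j^2\big].$$

If $j\in O$ and $j+k\notin O$, the same inequality with $L_0=v_*k^2/3+0.26$ gives

$$\begin{aligned}0\le e^\tau y_j(j+k)&\le1.66\,e_k\{1+\xi_j+L_j(k)\}+2.2\,e_k^{2/3}\delta_j^2\\&\le Z^{-1}e_k\{1+L_j(k)\}+0.36\,v_*k^2e_k+2.2\,e_k^{2/3}\delta_j^2.\end{aligned}$$

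For a given $k$ this case occurs for at most $|k|\rho$ owners. Moreover

$$\sum_{k\ne0}e_k\{1+L_j(k)\}=Z-1-(v_j-v_*)ZM,$$

and $v_*\ge8.4$ implies $2.2\sum_{k\ne0}e_k^{2/3}\le0.017$ and $0.36\,v_*\sum_k|k|^3e_k\le0.0015$. Sum (7) and (8), and use (5), $\delta_j^2=50\Delta_j$ and $c_j=\beta v_j$. We obtain

$$\begin{aligned}\sum_{i\in I}\{1+\log(sF(i))\}\le{}&\sum_{j\in O}(w_j+c_j-0.15\Delta_j)+\tau-0.0005\rho\\&-\frac12\sum_{i\in I\setminus O\text{ unmarked}}(1-sF(i))_+^2+\sum_{i\in I}E_i.\end{aligned}\tag{9}$$

Pairing each marked point with its left neighbour shows that $\sum_Iz_ig(i)\le\sum_I\{g(i)+|g(i)-g(i-1)|\}$. The marked points contribute at most $\rho$ to the last sum in $D$. The lemma therefore follows from (9) once every free atom is shown to satisfy

$$V:=\sum_{i\in I}\psi(z_iy_l(i))\le w_l+0.999\,c_l.$$

We drop the index $l$, translate the site to $0$, and write $\varphi(i)=\varphi_v(i-u)$. It suffices to prove both $V\le w+0.999\beta v$ and $V\le w(1+v)$.

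*Step 3: free atoms with $v\le5$.* Let $\bar z_i=z_i$ if $v\le2$, and $\bar z_i=e^\tau$ otherwise. We claim that

$$Q_1:=\frac{\sum_{i\in\mathbb Z}\bar z_i\varphi(i)-1}{\bar z_0\varphi(0)}\le0.048\,v.\tag{10}$$

For $2<v\le5$, formula (4) and the bound $\cos(2\pi u)\le e^{-2\pi^2u^2}$ for $|u|\le1/2$ give
$$Q_1/v\le\sqrt\pi\,v^{-3/2}\big(2e^{-\pi^2/v}+0.003\,e^{v/4}\big).$$
The first term is increasing and below $0.0441$ at $5$. The second is decreasing and below $0.0032$ at $2$.

For $v\le2$, a marked point $i$ and its left neighbour change $\sum\varphi$ by $(e^\tau-1)\varphi(i)-\varphi(i-1)/5$. This is positive only if $\varphi(i)>99\varphi(i-1)$, which forces $u-i>1/v$. The sum of $\varphi(i)$ over such $i$ is at most $e^{-1/v}\vartheta(v)$. As $z_0\varphi(0)\ge0.27\sqrt v$,
$$Q_1/v\le\frac{2.01\,e^{-\pi^2/v}+0.0021\,e^{-1/v}}{0.27\,v^{3/2}}<0.023.$$
This proves (10). Since $\bar z_0\varphi(0)\le2$, it also gives $V\le w(1+v)$.

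Let $Q$ be the ratio in (10) with $1$ replaced by $1/s$. Then
$$Q\le0.048v-(1-s)/2\le0.048\,s^2v\le0.24.$$
With $t=\bar z_0y(0)$, bounding $\psi$ linearly away from the site gives

$$V-w\le\psi(t)-(1-Q)t\le-\log(1-Q_+)\le1.15\,Q_+\le0.95\,\beta v.$$

The last inequality uses $s^2\le2\pi e\beta$.

*Step 4: free atoms with $v>5$.* Put
$$\ell=e^\tau\sum_{k\ne0}\varphi(k)=e^\tau\sqrt{v/\pi}\,e^{-vu^2}\sum_{k\ge1}e^{-vk^2}\{2+4\sinh^2(vku)\}.$$
The function $e^{-vu^2/2}\sinh(vku)/u$ is increasing on $(0,1/2]$. To see this, take its logarithmic derivative and note that $\coth t-1/t$ is concave, increasing, and larger than $1/2$ at $t=5/2$. Comparing with $u=1/2$, we get
$$\ell\le\ell_0+4.01\sqrt{v/\pi}\,e^{-v/4}u^2,\qquad\ell_0=2.01\sqrt{v/\pi}\,e^{-v}.$$
Hence $\ell\le0.4$ and $\ell\le\ell_0+0.3vu^2$. In particular $V\le w(e^\tau\sqrt{v/\pi}+0.4)\le w(1+v)$.

Since $t\le1.65+1.5\chi(t)$ for all $t>0$,
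$$w\ell\le1.65\,\ell_0+0.6\{\chi(w)+vu^2\}.$$
We also have
$$1.65\,\ell_0+0.004(r-1)_+\le0.005+0.3\chi(r),$$
as three cases show.

- If $r\ge1$, then $1.65\ell_0\le0.0013$ and $r-1\le0.65+1.5\chi(r)$.
- If $r<1$ and $v\ge7$, then $1.65\ell_0\le0.005$.
- If $5<v<7$, convexity gives $1.65\ell_0\le0.005+0.0117(7-v)$, while $0.3\chi(r)\ge0.15(1-v/8.4)^2\ge0.0119(7-v)$.

Let $\bar V=\sum_{i\in\mathbb Z}\psi(e^\tau y(i))\ge V$. If $e^\tau y(0)\ge1$, these bounds and (5) give

$$\bar V\le1+\tau+\log y(0)+w\ell\le w+\beta v+0.007-0.4\Delta.\tag{11}$$

If $\Delta>1/50$, then $0.007-0.4\Delta\le-0.05\Delta$ and $\beta v\le r/2\le43\Delta$, so $\bar V\le w+0.999\beta v$.

If $\Delta\le1/50$, the site of this free atom either has another owner or lies outside $I$. By (6), its term in $V$ is at most $1+\log y(0)+\log(4/5)$. This improves (11) by more than $0.22$, which suffices because $\beta v<1$.

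Finally, if $e^\tau y(0)<1$, then $\bar V-w$ is proportional to $w$. Either it is nonpositive, or it increases as $w$ is raised until $e^\tau y(0)=1$. At that point $\Delta>1/50$ by (6), and the bound already proved applies. □

*Proof of Theorem 1.* Let $x_j=jh$, let $N_j$ count the observations equal to $x_j$, and put $\hat p_j=N_j/(nh)$. The empirical distribution function has uniform error $O(\sqrt{\log n/n})=o(h)$ almost surely. Hence $\sup_j|\hat p_j-p(x_j)|\to0$. We fix a sample path on which this and the laws of large numbers used below hold. Since $p$ is bounded and vanishes at infinity, $R$ is bounded and $\beta(x)$ is bounded away from zero. Define $\Psi=\int p(x)\Phi(\beta(x))\,dx$ and

$$\mathcal L_n(P)=h\sum_j\hat p_j\log\frac{f_P(x_j)}{\hat p_j},\qquad\mathcal C_n(P)=\frac{1-h}n\sum_l\min\Big(1,\frac{W_l}{h^2}\Big)\frac{B(\mu_l)}{\sigma_l^2}.$$

The posterior is proportional to $e^{n\mathcal L_n}d\Pi$.

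*Step 1: reduction to a variational problem.* Following Schwartz (1965), we bound numerator and denominator separately. Fix $\varepsilon\in(0,1/2)$ and $K$ with $R\subset[-K,K]$. Approximating $v(x)1_R(x)$ boundedly, choose a continuous $\tilde v>0$ with
$$\int_{-K}^K\{p\log\vartheta(\tilde v)-2B\tilde v/\lambda\}\ge\Psi-\varepsilon.$$

Require that, for each $x_j\in[-K,K]$, a designated component has $W\ge(1-2\varepsilon)h\hat p_j$, $|\mu-x_j|\le h^2$ and $|v-\tilde v(x_j)|\le h$. Require also one component with $W\ge\varepsilon$, $|\mu|\le1$ and $1\le\sigma\le2$. By (2) and (3), this event has prior probability at least
$$\exp\Big\{-n\int_{-K}^K2B\tilde v/\lambda-o(n)\Big\}.$$

On this event $f_P(x_j)\ge(1-2\varepsilon-o(1))\hat p_j\vartheta(\tilde v(x_j))$, uniformly on compact subsets of $(-K,K)\cap\{p>0\}$. At every grid point, $\log(f_P(x_j)/\hat p_j)\ge\log\varepsilon-C-x_j^2$. As the variance is finite, the loss from observations outside such a compact set is arbitrarily small once $K$ and the set are large. Letting $\varepsilon\to0$, we get
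$$\int e^{n\mathcal L_n}d\Pi\ge e^{n\Psi-o(n)}.$$

The component parameters are i.i.d. and independent of the weights. Jensen's inequality and the gamma law of $B(\mu)/\sigma^2$ therefore give
$$\int e^{n\mathcal C_n}d\Pi\le h^{-(a_0+1/2)/h^2}=e^{o(n)}.$$
Consequently, for some $\varepsilon_n\to0$, the event

$$\mathcal L_n(P)-\mathcal C_n(P)\ge\Psi-\varepsilon_n\tag{12}$$

has posterior probability tending to one. It suffices to prove (a), and (b) and (c) conditionally on $P$, along an arbitrary sequence $P=P_n$ satisfying (12). Write $f=f_P$.

*Step 2: small parts of the sample are negligible.* For $0\le q_j\le\hat p_j$ and $0<\delta\le1$,

$$h\sum_jq_j\log\frac{\delta f(x_j)}{q_j}\le C\delta^{2/3}(1+\mathcal C_n).\tag{13}$$

To prove this, replace $\log t$ by $\log(1+t)$ and use subadditivity over the components. Put $w=W/h$. Away from its site a component contributes at most $2\delta w$ to the sum. At its site it contributes at most
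$$q_j\log(1+\delta w\sqrt v/q_j)\le\min\{\delta w\sqrt v,\ q_j^{1/3}(\delta w)^{2/3}v^{1/3}\}\le C\delta^{2/3}\{w+v\min(1,w)\}.$$
Summing gives (13).

Taking $q=\hat p$ and $\delta$ small shows $\mathcal L_n\le C+\mathcal C_n/2$, so $\mathcal C_n$ is bounded by (12). Then (13) implies

$$\limsup_n\,h\sum_jq_j\log\frac{f(x_j)}{\hat p_j}\le0\qquad\text{whenever }h\sum_jq_j\to0.\tag{14}$$

*Step 3: localization.* Divide the line into intervals $J$ of length $h^{1/4}$, and keep those on which $p\ge\eta_n$. For a kept interval, let $I$ consist of the $j$ with $x_j$ at distance at least $h^{1/3}$ from $J^c$. Put
$$\bar p=\min_{j\in I}\hat p_j,\qquad\bar\beta=\frac{2(1-h)\inf_JB}{nh^3\bar p}.$$
Choose $\eta_n\ge h$ tending to zero so slowly that $\bar p/p(x)\to1$ and $\bar\beta/\beta(x)\to1$, uniformly over kept $J$ and $x\in J$.

Apply Lemma 2 on each $I$, with parameter $\bar\beta$ and $F(j)=f(x_j)/\bar p$. The atoms are the components with $\mu_l\in J$ and $\sigma_l\le h^{1/2}$, with $w_l=W_l/(h\bar p)$ and $m_l=\mu_l/h$. All other components form $g$. We multiply by $h\bar p$ and sum over $J$.

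Components with $\sigma_l\le h^{1/2}$ and $\mu_l\notin J$ contribute to $g$ less than any power of $h$. The components with $\sigma_l>h^{1/2}$ add up to a function of total variation at most $h^{-1/2}$. Hence all terms on the right side, apart from the $c_l$, add up to at most $1+o(1)$. For large $n$ we have $2w_l/\bar\beta\le W_l/h^2$, so the $c_l$ contribute at most $\mathcal C_n$.

For the left side, apply (14) with $q_j=\hat p_j-\bar p$ on the sets $I$ and $q_j=\hat p_j$ elsewhere. This shows that the first sum in Lemma 2 contributes at least $1+\mathcal L_n-\Psi-o(1)$. Comparing with (12), we conclude that

$$\sum_Jh\,\bar p\,D_J\to0.\tag{15}$$

*Step 4: the density.* Let $X\sim p$ be an auxiliary point, and let $x_j$ be its nearest grid point. Limits involving $X$ are in probability. Let $U$ be the union of the grid cells that have an owner. The terms of $D$ in (15) give the following.

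1. For fixed $L$, with probability tending to one, the points $j-L,\dots,j+L$ lie in one set $I$ and are either all owned or all unowned. In the first case the values of $\Delta$ of their owners tend to zero.
2. We have $\int_{U\cap S}p\to0$.
3. On $\{X\notin U\}$, we have $f(x_j)\ge p(X)e^{\Phi(\beta(X))}-o(1)$.

For any $\varepsilon,\zeta>0$, an atom with $v\ge\zeta$ satisfies
$$\sum_i\min\{1,w\varphi_v(i-m)\}\le\varepsilon w+C_{\varepsilon,\zeta}\,v\min(1,w).$$
For $w\le1$ use $\vartheta(v)\le1+v$. For $w>1$ bound a fixed number of central terms by $1$ and the rest by the Gaussian tail. By (15), the free atoms with $v\ge\zeta$ thus contribute $o(1)$ to $f(x_j)$. This remains true for some $\zeta=\zeta_n\to0$ with $\zeta_n\ge h$.

Write $f=f^{o}+f^{w}+f^{r}$, where $f^o$ collects the owners, $f^w$ the components with $v<\zeta_n$, and $f^r$ the rest. We have just shown that $f^r(x_j)\to0$. Replacing $f^w$ on each cell by its value at the grid point changes it by $O(\sqrt{\zeta_n})$ in $L^1$.

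Owners have uniformly Gaussian tails in grid units. So item 1 shows that $f^o(x_j)\to0$ on $\{X\notin U\}$, while on $\{X\in U\}$
$$f^o(x_j)=p(X)\vartheta(v(X))+o(1),\qquad f^o(X)=p(X)\omega_h(X)+o(1).$$
Both $f^o$ and $p\,\omega_h1_U$ have mass $\int_Up+o(1)$. Therefore $\|f^o-p\,\omega_h1_U\|_1\to0$.

By item 3, $\int_{U^c}(pe^{\Phi(\beta)}-f^w)_+\to0$. But $f^w+f^r$ has mass only $\int_{U^c}p+o(1)$. It follows that

$$\int_{U^c}p\,(e^{\Phi(\beta)}-1)\to0,\qquad\|f^w-p1_{U^c}\|_1\to0,\qquad\|f^r\|_1\to0.$$

Since $\Phi(\beta(x))>0$ on $R$, we get $\int_{R\setminus U}p\to0$. With item 2, this proves (a).

*Step 5: the partition.* Given $P$ and the data, observations are allocated independently, with probabilities proportional to the terms of $f(Y_i)$. The law of $j$ above and the empirical law $(N_j/n)$ are at vanishing total variation distance. Also, the limiting fraction of the $X_i$ with $0<|\beta(X_i)-\beta_c|<\delta$ tends to zero with $\delta$. So Step 4 applies to all but $o(n)$ observations.

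Outside $U$, all but $o(n)$ observations are allocated to components of $f^w$. This proves (c).

Inside $U$ we have $f^w(x_j)\to0$. Hence an observation at $x_{j+k}$ joins the cluster $A_j$ of the owner of $j$ with probability $e^{-v(x_j)k^2}/Z(v(x_j))+o(1)$. As $N_j\to\infty$, the case $k=0$ gives the second assertion of (b), and summing over $k$ gives $|A_j|/N_j\ge1-o(1)$. On the other hand, $\sum|A_j|\le\sum N_j+o(n)$, with both sums over owned points. So $|A_j|/N_j\to1$ outside a vanishing fraction of the sample, which proves (b).

Finally, $\lambda<\lambda_c$ implies $S=\mathbb R$. If $\lambda>\lambda_c$, then $R$ is open and nonempty, $p$ is bounded below on $R$, and (b) gives the bound on the number of clusters. By (4) and the Riemann–Lebesgue lemma,
$$\int_Rp\,|\omega_h-1|\ge\int_Rp\,(\omega_h-1)\cos(2\pi x/h)\,dx\to\int_Rp\,e^{-\pi^2/v(x)}dx>0.3\int_Rp,$$
and (a) completes the proof. □

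## 4 Multivariate data

Now let $X_i\in\mathbb R^d$ be rounded to $h\mathbb Z^d$. Take the kernel $N(\mu,\Sigma)$, with a fixed nonsingular Wishart law for $\Sigma^{-1}$ and $\mu\mid\Sigma\sim N(\mu_0,\Sigma/\kappa_0)$. A cluster can now exploit ties in some directions only, and the first transition has the same exponent in every dimension.

**Theorem 2.** *Let $p$ be bounded with compact support, and let $h=n^{-\gamma}$ with $\gamma>0$ and $1/\gamma\notin\{3,5,\dots,2d+1\}$. Let $r$ be the number of elements of this set that are smaller than $1/\gamma$. Given $\varepsilon>0$, call a cluster regular if*

- *its covariance matrix has exactly $r$ eigenvalues below $h^2$; and*
- *when $r\ge1$, its size and the reciprocals of these eigenvalues lie in $[n^{1-\varepsilon}h^r,\,n^{1+\varepsilon}h^r]$.*

*The posterior probability that regular clusters contain at least $(1-\varepsilon)n$ observations tends to one in probability. If $r\ge1$, then with probability tending to one every maximum a posteriori partition also places at least $(1-\varepsilon)n$ observations in clusters of these sizes.*

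Thus, for $r\ge1$, the bulk of the sample is divided into $h^{-r}n^{o(1)}$ clusters, each flattened in $r$ directions.

*Proof.* Put $G(k)=k\{1-(k+2)\gamma\}/2$. Since $G(k)-G(k-1)=\{1-(2k+1)\gamma\}/2$, the unique maximizer of $G$ on $\{0,\dots,d\}$ is $r$. Let $p_h(y)=h^{-d}\Pr(Y_1=y)\le\|p\|_\infty$. The *weight* of a set of partitions and cluster parameters is the prior integral over it of $\prod_iN(Y_i\mid\mu_i,\Sigma_i)/p_h(Y_i)$. Posterior probabilities are proportional to weights.

*Lower bound.* Group the observations by their first $r$ coordinates. There are at most $Ch^{-r}$ groups, so by (3) this partition has prior probability at least $C^{-n}h^{rn}$. For each group, restrict $\Sigma^{-1}$ to within operator distance $1/2$ of the diagonal matrix whose first $r$ entries are $nh^r$ and whose other entries are $1$. Restrict $\mu$ to within $n^{-1/2}$ of one observation of the group.

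These restrictions have probability at least $n^{-C}e^{-Cnh^r}$ per group. They give each observation a density of at least $(nh^r)^{r/2}/C$. So this single partition has weight at least

$$C^{-n}n^{nG(r)}.\tag{16}$$

*Upper bound.* Fix $0<\delta<\min(\gamma,\varepsilon/2)$. We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron *et al.*, 2005, Theorem 5.1): with probability tending to one, each set $T$ of a fixed VC class contains at most $2n\Pr(Y_1\in T)+C\log n$ observations. Apply it to sublevel sets of quadratic polynomials. On the resulting event $\mathcal E_n$, for large $n$, every tube of radius $hn^{\delta/(2d)}$ about an affine subspace of codimension $k\ge1$ contains at most $\frac12n^\delta\max(1,nh^k)$ observations.

Consider a cluster of size $a$. Let $\Lambda_1\ge\dots\ge\Lambda_d$ be the eigenvalues of $\Sigma^{-1}$, and let $k$ of them exceed $h^{-2}$. Call the cluster *crowded* if $k\ge1$ and $a>n^\delta\max(1,nh^k)$. On $\mathcal E_n$, at least half of the members of a crowded cluster have $q(y):=(y-\mu)^\top\Sigma^{-1}(y-\mu)\ge n^{\delta/d}$. Furthermore

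$$N(y\mid\mu,\Sigma)=2^{d/2}N(y\mid\mu,2\Sigma)e^{-q(y)/4},\qquad h^d\sum_{y\in h\mathbb Z^d}N(y\mid\mu,2\Sigma)\le C\prod_{i\le k}(h^2\Lambda_i)^{1/2}.$$

For the inequality, replace each $\Lambda_i$ by $\min(\Lambda_i,h^{-2})$ in the exponent and use Poisson summation.

Choose $c>0$ with $\int e^{c\Lambda_1}dP_0<\infty$, and give the cluster the score

$$s=\frac12\sum_{i\le k}\log(h^2\Lambda_i)-\frac{c\Lambda_1}a-\frac{n^{\delta/d}}8\,1\{\text{crowded}\}.$$

For a fixed partition and fixed parameters, the expectation of the likelihood ratio on $\mathcal E_n$ is then at most $C^n\prod_{\text{clusters}}e^{as+c\Lambda_1}$.

If the cluster is crowded or $\Lambda_1>an^\delta$, then $s\le-\log n$ for large $n$. If $k=0$, then $s\le0=G(0)\log n$. In the remaining case $h^{-2}<\Lambda_1\le n^{2\delta}\max(1,nh^k)$, which forces $nh^k>1$. Therefore
$$a\le n^{1+\delta}h^k,\qquad\Lambda_1\le n^{1+2\delta}h^k,\qquad s\le\{G(k)+d\delta\}\log n.$$
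If in addition $\min(a,\Lambda_k)<n^{1-\varepsilon}h^k$, then $\Lambda_k\le n^{1-\varepsilon+\delta}h^k$, and the last bound improves by $(\varepsilon/2)\log n$.

So every cluster has $s\le\{G(r)+d\delta\}\log n$, and every irregular cluster has $s\le\{G(r)+d\delta-\eta\}\log n$, where $\eta>0$ does not depend on $\delta$. Take $d\delta<\varepsilon\eta/2$, and integrate over the parameters and the partition. The configurations in which irregular clusters hold more than $\varepsilon n$ observations have expected weight on $\mathcal E_n$ at most
$$C^nn^{n\{G(r)-\varepsilon\eta/2\}}.$$
By Markov's inequality their weight is negligible compared with (16). Since (16) is the weight of one partition, the statement on maximum a posteriori partitions follows as well. □

## 5 Discussion

The inverse gamma prior shields model (1) from rounding only up to a sample size of order $h^{-3}$. On the line we obtained the exact constant and the form of the posterior on both sides of it. The proofs use only two properties of the Dirichlet process: the component parameters are i.i.d. and independent of the weights, and the probability in (3) is at least $e^{-C_\varepsilon J\log(2J)}$. Both theorems therefore hold for every prior with these properties. The gain that drives the collapse is the excess of the lattice sum (4) over one. It is absent if the kernel is integrated over the rounding cells, as in Canale & Dunson (2011).

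Some questions remain open. Theorem 1 bounds the total number of clusters only from below, and it does not give the constant for the maximum a posteriori partition. Theorem 2 gives exponents but not constants. Finally, a hyperprior on $b_0$ makes narrow components much cheaper, and we expect it to cause a collapse at far smaller sample sizes.
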